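# Non-Markov Limits of the Optimal Chains for the Minimum Average Cost per Unit Time Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kushner approximated the average cost per unit time problem for a reflected diffusion by controlled Markov chains. He showed that the weak limits of the stationary optimal chains are stationary controlled diffusions, and conjectured that they are Markov and are generated by feedback controls. Both conjectures are disproved by a smooth degenerate example in the plane. A converse to his theorem is then proved for a family of degenerate problems in dimension 24, with polynomial data depending on one real parameter. One coordinate is a sticky Brownian motion on an interval with a bounded controlled drift, and the others tend to constants. Every stationary solution for the first coordinate is optimal, and is the limit of the optimal chains for some value of the parameter. For almost every value, all of these solutions are subsequential limits. The invariant measures can converge arbitrarily slowly. For degenerate polynomial problems with algebraic coefficients, it is undecidable whether the limit is Markov.

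**1. Introduction.** This paper asks which processes can be limits of the Markov chain approximations to an average cost control problem. Let $G$ be an open hyper-rectangle in $R^r$, and consider the reflected diffusion

$$d\xi=I_G(\xi)[f(\xi,\alpha)dt+\sigma(\xi)dw]+I_{\partial G}(\xi)\gamma(\xi,\alpha)dt.\tag{1}$$

The non-anticipative control $\alpha(\cdot)$ takes values in a compact set $\mathscr U$, and the cost is

$$\limsup_{t\to\infty}\frac1tE\int_0^tk(\xi_s,\alpha_s)ds.\tag{2}$$

Kushner [1] replaces (1) by a chain on a grid of mesh $h$ and optimizes the chain. He proves that each weak limit of the stationary optimal chains is a stationary solution of (1). A main purpose of the method is to compute the invariant measure and the joint distributions of this limit. Each optimal chain is Markov, and the Remarks at the end of Section 6 of [1] conjecture that the limit is also Markov, and that its control is a function of the current state.

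The obstacle is that a coordinate which converges to a constant can still move among neighboring grid points, and the optimal control can use its position as a memory. Theorem 1 exploits this in the plane to disprove both conjectures.

Our main result, Theorem 4, shows that the memory can produce any admissible behavior, even with polynomial data. We construct one family of problems, indexed by a number $\lambda$, in which all coordinates but the first tend to constants. Any nonempty compact set of stationary solution laws for the first coordinate is the exact set of limits for some $\lambda$. For almost every $\lambda$, the set of limits consists of all such laws. Thus, in this family, the conclusion of [1] is a complete description of the possible limits. Theorem 5 adds that no algorithm can recognize the polynomial problems whose limit is Markov.

All of the examples satisfy the hypotheses of [1], and the limits that we exhibit are optimal for (1), (2). The noise is degenerate, and all drifts of the first coordinate are equally good on the set which carries the limit. The selection among them is made by the costs of the discrete problems.

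Later treatments of the approximation, such as Kushner and Dupuis [2] and, for nondegenerate diffusions, Pradhan and Yüksel [3], establish convergence of the costs. Bhatt and Borkar [4] and Kurtz and Stockbridge [5] prove the existence of optimal Markov controls, which does not identify the limit of a given scheme. It is known that a feedback control can have non-Markov solutions (see [6], Remark 3.6), and Bakhtin [7] found non-Markov small noise limits near heteroclinic networks. I know of no earlier answer to the conjectures of [1].

The closest results in form concern infinite lattice systems. Following Chazottes and Hochman [8], Gayral, Sablik and Taati [9] prescribe sets of zero temperature limits by embedding a computation in the model. Marsan and Sablik [10] do so for zero noise limits of cellular automata. The idea of an embedded computation is taken from that work. Markov chains which simulate register machines appear in [11], and the use of the digits of a coefficient as a tape appears in [12]. Here the state space is a fixed finite dimensional rectangle, the transition rates are dictated by the finite difference scheme, and the computation must be enforced by optimality.

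Section 2 recalls the scheme. Section 3 introduces controls with a finite memory, and Section 4 gives the planar example. Section 5 shows that such controls approximate all stationary solutions. Sections 6 and 7 build a polynomial problem whose optimal chain carries out a given program. The weak convergence is proved in Section 8, and the main theorems in Section 9.

**2. Discretization.** In our examples $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, the vertices of $G$ have integer coordinates, and $h=1/N$. The same control set and cost rate are used on $\partial G$ as in $G$. Let $e_i$ be the $i$th unit vector. The chain of [1], under Interpolation 2, lives on $\bar G\cap hZ^r$ and jumps from $\xi$ to $\xi\pm he_i$ at rate

$$\frac{\sigma_i^2(\xi)}{2h^2}+\frac{f_i^\pm(\xi,\alpha)}h\quad(\xi\in G),\qquad\frac{\gamma_i^\pm(\xi,\alpha)}h\quad(\xi\in\partial G).\tag{3}$$

The hypotheses of [1] are that the data are continuous, that $\gamma$ points strictly into $G$, and the following.

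(A1) *$\sigma_i\ne0$ on the two faces of $\bar G$ orthogonal to $e_i$.*

(A2) *For small $h$, the chain has a single recurrence class under every stationary pure Markov control.*

(A3) *For each $\xi$, the sets $\{(f,k)(\xi,\alpha):\alpha\in\mathscr U\}$ and $\{(\gamma,k)(\xi,\alpha):\alpha\in\mathscr U\}$ are convex.*

Let $\bar\gamma^h$ be the minimum average cost for the chain. An *optimal chain* is the stationary chain under an optimal stationary pure Markov control. By Theorems 1 to 3 of [1], the optimal chains are tight in $D^r[0,\infty)$, and each weak limit is a stationary solution of (1) for some control. The same argument, applied to a constant control, gives a solution of (1) from each initial state.

**3. Controls with a Finite Memory.** Let $I$ be the indicator of $(0,1)$. The first coordinate of the limits will satisfy

$$dx=I(x)(u\,dt+dw)+(1-I(x))(1-2x)dt,\qquad 0\le x\le1,\quad|u_t|\le1.\tag{4}$$

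Let $\mathscr S$ be the set of laws of stationary processes $x(\cdot)$ which solve (4) for some non-anticipative $u(\cdot)$. The control may depend on the entire past and on additional randomness.

For constant $u$, the solution of (4) is unique in law [13]. It is a Feller diffusion. Its generator is $\frac12\phi''+u\phi'$, acting on those $\phi\in C^2[0,1]$ for which this expression equals $(1-2x)\phi'$ at $x=0,1$. Its speed measure and its invariant measure are proportional to

$$e^{2ux}dx+\tfrac12\delta_0+\tfrac12e^{2u}\delta_1.\tag{5}$$

The transition density with respect to (5) is positive and continuous ([14], Section 4.11). Hence $P_y\{x_t=0\}$ is positive and continuous in $t>0$ and $y\in[0,1]$.

A *controller* $C=(\ell,R,a)$ consists of positive integers $\ell,R$ and a table $a:\{1,\dots,R\}\to\{0,\dots,\ell\}$. It has a memory $s\in\{1,\dots,R\}$ and applies the drift $u(s)=2a(s)/\ell-1$. At each tick of a Poisson clock of rate $\ell$, it tosses a coin $\epsilon\in\{0,1\}$, which equals 1 with probability $x$. It then replaces $s$ by

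$$M_R(s,\epsilon)=\begin{cases}2s+\epsilon&\text{if }s\ge1\text{ and }2s+\epsilon\le R,\\1&\text{otherwise.}\end{cases}$$

The pair $(x,s)$ has the generator

$$\mathscr A\phi=\tfrac12\phi''+u(s)\phi'+\ell x\,\phi(x,M_R(s,1))+\ell(1-x)\phi(x,M_R(s,0))-\ell\phi,$$

with the boundary conditions above for each $s$. This is a bounded perturbation of a Feller generator, so it is a Feller generator and its martingale problem is well posed ([15], Theorems 1.7.1 and 4.4.1).

From any state there is a positive probability that $s=1$ throughout the time interval $[1,2]$ and that $x_2=0$. Thus every invariant measure charges the point $(0,1)$. No two of them are mutually singular, so there is exactly one. Write $P_C\in\mathscr S$ for the law of $x(\cdot)$ in the stationary version.

**Lemma 1.** *Fix $C$. Let $x^h$ jump on $\{0,h,\dots,1\}$ with the intensities (3) which correspond to (4), for an adapted drift $|u^h_t|\le1$. Let $s^h\in\{1,\dots,R\}$ jump with intensity at most $\ell$, never at the same time as $x^h$. Suppose that for each $T$, as $h\to0$:*

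*(i) outside a subset of $[0,T]$ whose expected length tends to zero, $u^h_t=u(s^h_t)$ and $s^h$ has the jump intensities prescribed by $C$;*

*(ii) the law of $(x^h,s^h)$ on $[0,T]$ is within $o(1)$, in total variation, of that of a stationary process.*

*Then the law of $x^h$ converges weakly to $P_C$.*

*Proof.* The drift of $x^h$, the rate of its predictable quadratic variation, and the jump intensity of $s^h$ are bounded. So the pairs are tight by Aldous's criterion.

Let $\phi$ be in the domain of $\mathscr A$. The rate of the compensator of $\phi(x^h,s^h)$ is bounded. Outside the exceptional set of times it equals $\mathscr A\phi(x^h,s^h)+o(1)$, uniformly; at $x=0,1$ this follows from the boundary conditions. Since $\mathscr A\phi$ is continuous, each limit solves the martingale problem for $\mathscr A$. By (ii), its initial law is invariant. Q.E.D.

Let $C^*$ be the controller with $\ell=1$, $R=3$, $a(1)=1$ and $a(2)=a(3)=0$. Its drift $\eta_t=\pm1$ changes sign at rate one, regardless of $x$.

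**4. An Example in the Plane.** Let $G=(0,1)^2$, $\xi=(x,y)$ and $\mathscr U=[-1,1]$, and put

$$f=(\alpha,1-2y),\quad\gamma=(1-2x,1-2y),\quad\sigma=\operatorname{diag}(1,\varsigma(y)),\quad k=\alpha(1-2y).\tag{6}$$

Here $\varsigma$ is smooth, vanishes on $[\frac14,\frac34]$, is nonzero at 0 and 1, and satisfies $|\varsigma(y)|\le|y-\frac12|$.

**Theorem 1.** *Problem (6) satisfies the hypotheses of Section 2. For odd $N\ge3$ the optimal chain is unique in law. As $N\to\infty$ through odd values, it converges weakly to $(x(\cdot),\frac12)$, where $x(\cdot)$ has the law $P_{C^*}$. This limit is optimal. It is not a Markov process, and it does not solve (1) under any stationary pure Markov control.*

*Proof.* The inward pointing condition, (A1) and (A3) are clear. Under every control, $y$ can reach the grid points nearest to $\frac12$, and it then remains among them. The coordinate $x$ can reach every grid value. This gives (A2). For the diffusion, Itô's formula gives $E(y_t-\frac12)^2\le e^{-3t}$, so all controls have cost zero.

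For odd $N$, the recurrent values of $y$ are $\frac12+\frac12h\eta$ with $\eta=\pm1$. By (3), $\eta$ changes sign at rate one, whatever the control. The cost rate is $-h\alpha\eta$, so the only optimal control on the recurrence class is $\alpha=\eta$. The proof of Lemma 1, with $\eta$ as the memory, gives the convergence.

Now consider the stationary limit pair $(x,\eta)$. On $(0,1)\times\{\pm1\}$ its invariant measure solves a linear system of ordinary differential equations with constant coefficients. It therefore has smooth densities $p_\pm$. These are not both zero, since $x$ cannot remain at an endpoint. Choose an open interval $J$ on which $p_++p_->0$, and let

$$g=\frac{p_+-p_-}{p_++p_-}.$$

Thus $g(x_t)=E[\eta_t\mid x_t]$ when $x_t\in J$.

Suppose that $x(\cdot)$ is Markov, or that it solves (4) under a feedback control. We claim that

$$E\,\phi(x_0)\psi(x_t)[\eta_t-g(x_t)]=0,\qquad t\ge0,\quad\phi,\psi\in C_c^\infty(J).\tag{7}$$

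Choose $\chi\in C_c^\infty(J)$ with $\chi'=1$ near the support of $\psi$. As $\delta\to0$,

$$\delta^{-1}\psi(x_t)E[\chi(x_{t+\delta})-\chi(x_t)\mid x_s,\,s\le t]\to\psi(x_t)E[\eta_t\mid x_s,\,s\le t]\quad\text{in }L^1.$$

In the Markov case the left side is a function of $x_t$. In the feedback case the limit is a function of $x_t$ for almost all $t$, by uniqueness of the drift of $x$ in its own filtration. In either case the limit equals $\psi(x_t)g(x_t)$ for almost all $t$, and (7) follows by continuity in $t$.

Differentiate (7) at $t=0$, using the generator of $(x,\eta)$, and condition on $x_0$. Since $\phi$ is arbitrary,

$$(1-g^2-g')\psi'-(\tfrac12g''+gg'+2g)\psi=0\quad\text{on }J.$$

Since $\psi$ is arbitrary, both coefficients vanish. The equation $g'=1-g^2$ implies $\frac12g''+gg'=0$, so the second equation gives $g\equiv0$. This contradicts the first. Q.E.D.

**5. Approximation of Stationary Solutions.** The example used a memory of one bit. Larger memories yield all of $\mathscr S$. Below, $\|\cdot\|$ denotes the largest difference of the probabilities of an event.

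**Theorem 2.** *Every $P\in\mathscr S$ is a weak limit of laws $P_C$.*

*Proof.* Let $x(\cdot)$ have law $P$ and marginal $\mu$. On replacing $u_t$ by its conditional expectation given the past of $x$, we may assume that $u$ is progressively measurable for the filtration of $x$. The martingale part $m$ of $x$ has quadratic variation $\int I(x)dt$.

Fix an integer $T$. For each $\ell$, put $L=\ell T$ and $R=2^L-1$. Adjoin Poisson times $\tau_i$ of rate $\ell$ and independent uniform variables $U_i$ on $[0,1]$, all independent of $x$. Include them in the initial $\sigma$-algebra. Let $\epsilon_i$ be the indicator of $\{U_i\le x(\tau_i)\}$.

A memory which starts at 1 records all of these coins until it returns to 1 at time $\tau=\tau_L$. We have $E\tau=T$, and $E|\tau-T|\to0$ as $\ell\to\infty$. Let $u^\ell_t$, $t<\tau$, be the drift assigned by the table. Up to a rounding error of $2/\ell$, it can be any $[-1,1]$-valued function of the sequence of coins seen so far.

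The tables can be chosen so that

$$E\int_0^\tau|u_t^\ell-u_t|^2dt\to0\quad\text{as }\ell\to\infty.\tag{8}$$

Indeed, $u$ can be approximated in mean square on $[0,T]$ by processes which equal $g_j(x_{t_0},\dots,x_{t_j})$ on the intervals $(t_j,t_{j+1}]$ of a partition, where each $g_j$ is continuous and $|g_j|\le1$. For such a process, estimate $t$ by the number of coins seen, divided by $\ell$. Estimate $x_{t_i}$ by the mean of the $\lceil\sqrt\ell\,\rceil$ coins which follow the $\lfloor\ell t_i\rfloor$th. At each time outside the partition, the required estimates are available with probability tending to one. They converge in probability, by the law of large numbers and the continuity of the paths. Bounded convergence and a diagonal argument give (8).

Change the measure by the stochastic exponential of $\int_0^{t\wedge\tau}(u^\ell-u)dm$. Under the new measure, $x$ has the drift $u^\ell$ up to time $\tau$, and the law of $x_0$, the $\tau_i$ and the $U_i$ is unchanged. By uniqueness between ticks, we obtain one cycle of the controller $C$, started with $x_0\sim\mu$ and $s=1$. The relative entropy of the old measure with respect to the new is at most half the expression in (8). By Pinsker's inequality, their distance $\delta_\ell$ in total variation tends to zero.

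Let $\Pi(y,\cdot)$ be the law of $x_\tau$ for a cycle started at $y$. Under the old measure $x_\tau\sim\mu$, so $\|\mu\Pi-\mu\|\le\delta_\ell$.

Let $W_y$ be the law of the driftless solution from $y$. Given the $\tau_i$ and $U_i$, a cycle has a Girsanov density $D$ with respect to $W_y$, and $E_{W_y}D^{-1}\le e^\tau$. By Schwarz's inequality, the conditional probability of $\{x_\tau=0\}$ is at least $e^{-\tau}W_y\{x_\tau=0\}^2$. Hence $\Pi(y,\{0\})\ge\kappa$ for all $y$ and all large $\ell$, where $\kappa>0$ depends only on $T$. It follows that $\Pi$ has an invariant law $\nu$, and that

$$\|\nu-\mu\|\le(1-\kappa)\|\nu-\mu\|+\delta_\ell.$$

Thus $\|\nu-\mu\|\le\delta_\ell/\kappa$.

Let $\Psi$ be a measurable functional of the path on $[0,b]$, with $0\le\Psi\le1$. The occupation measure of a cycle started from $\nu$ is invariant for $(x,s)$. Therefore

$$E_{P_C}\Psi=\frac1TE_\nu\int_0^\tau\Psi(x(t+\cdot))dt.$$

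By stationarity and independence, $E_P\Psi$ is given by the same formula under the old measure. Replacing the upper limit by $(\tau\wedge T-b)^+$ changes the integral by at most $b+|\tau-T|$. The new integral lies in $[0,T]$ and depends only on the first cycle. Hence

$$|E_{P_C}\Psi-E_P\Psi|\le\delta_\ell+\frac{\delta_\ell}\kappa+\frac2T(b+E|\tau-T|).$$

Let $\ell\to\infty$, and then $T\to\infty$. Q.E.D.

**6. A Machine on the Grid.** Polynomial data cannot be specified separately on each grid. We will instead have the chain compute a controller from the mesh size. The computation must change one coordinate by one unit at a time, and it must recover from arbitrary initial states.

Let $0\le Q<N$ be integers, and let $t_N$ be the largest $t$ with $10^{8t}\le N$. A *test* is an inequality $g\ge0$, where $g$ is a polynomial in some integer variables and in $N,Q$. We require that $g$ have integer coefficients, total degree at most 8, and degree at most one in $(N,Q)$. At integer points, the negation of a test is the test $-g-1\ge0$.

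A *program* is a map $F$ of the register vectors $v=(s,p,\ell,R,a,\dots)\in Z^m$ into $Z^m$, depending on $N$ and $Q$, with the following properties. Write $v(s)=(s,1,0,\dots,0)$.

(i) Finitely many tests divide the integer points $(v,N,Q)$ into classes. On each class, $F$ is a fixed affine function of $v$ with integer coefficients.

(ii) $F$ leaves $s$ unchanged and multiplies $p$ by 10.

(iii) For $s\ge1$, the entries of $F^tv(s)$ other than $s$ are $O(10^t)$, uniformly in $s,N,Q$. The entries $\ell$ and $R$ do not depend on $s$.

From now on, $K$ denotes constants which depend only on the program. Put

$$\hat\ell=\max(\ell,1),\qquad\hat R=\max(R,1),\qquad\hat a=\min(\max(a,0),\hat\ell).$$

Evaluated at $F^{t_N}v(s)$ for $1\le s\le\hat R$, these numbers define a controller. We call it the controller *selected* at $(N,Q)$.

Call $v$ *final* if $p\le0$ or $(10p)^8>N$. The first final vector in the orbit of $v(s)$ is $F^{t_N}v(s)$. For $\epsilon\in\{0,1\}$, define the *successor* of $v$ by

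$$F(v,\epsilon)=\begin{cases}F(v)&\text{if }v\text{ is not final,}\\v(M_{\hat R}(s,\epsilon))&\text{if }v\text{ is final.}\end{cases}$$

The state of the machine is $n=(v,v',b_0,b_1,b_2)\in Z^{2m+3}$, and it has an input $x_t\in[0,1]$. To *move toward* a target means to change, at rate $N$, the first coordinate which differs from the target by one unit in the proper direction. There are three rules.

1. Suppose that $b_0=b_1=b_2=0$. If $v$ is not final, raise $b_0$ by one at rate $N$. If $v$ is final, the machine *waits*. It raises $b_0$ at rate $\hat\ell(1-x)$ and $b_1$ at rate $\hat\ell x$, and either jump is a *tick*.
2. Suppose that $b_2=0$ and $(b_0,b_1)\ne0$. Move $(v',b_2)$ toward $(F(v,\epsilon),1)$, where $\epsilon$ is the indicator of $b_1\ne0$.
3. Suppose that $b_2\ne0$. Move $(v,b_0,b_1,b_2)$ toward $(v',0,0,0)$.

A *round* through the three rules replaces $v$ by its successor. The *output* $u^*(n)$ is $2\hat a/\hat\ell-1$ while the machine waits, and zero otherwise.

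Let $n^0=(v(1),v(1),0,0,0)$. Let $\mathscr V$ be the set of states reachable from $n^0$, with either kind of tick allowed, and let $\mathscr W=\{n:|n|^4\le N\}$. By (iii), $|n|\le KN^{1/8}$ on $\mathscr V$. Thus $\mathscr V\subset\mathscr W$ for large $N$. In the waiting states of $\mathscr V$, the output and the tick rates are those of the selected controller.

**Lemma 2.** *Start the machine in $\mathscr W$, with any adapted input. The mean time until it waits or leaves $\mathscr W$ is at most $KN^{-3/4}\log N$. The mean time until it reaches $n^0$ or leaves $\mathscr W$ is at most $K\log N$.*

*Proof.* The targets in rules 2 and 3 do not change while they are being approached. So a round takes at most $KN^{1/4}$ jumps inside $\mathscr W$. By (ii), a final vector is reached within $t_N+2$ rounds. This proves the first assertion.

Each wait has mean at most one. The first tick produces some $s\ge1$, and each later tick either resets $s$ to 1 or at least doubles it. Since $s\le N^{1/4}$ in $\mathscr W$, a reset or an exit occurs within $K\log N$ ticks. A round with a reset ends at $n^0$. Q.E.D.

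**7. The Polynomial Control Problem.** Fix a program and an irrational $\lambda\in(0,\frac1{10})$. The constants $K$ will not depend on $\lambda$. Let $r=2m+6$ and $G=(0,1)\times(-1,1)^{r-1}$. Write

$$\xi=(x,Y),\qquad Y=(q,z,y),\quad y\in R^{2m+3},\qquad Y^*=(\lambda,0,0).$$

Put $Q=\lfloor N\lambda\rfloor$. A grid value of $Y$ is *calibrated* if $q=Qh$ and $z=h$. It then represents the machine state $n=y/h$, and we regard $\mathscr V$ and $\mathscr W$ as sets of calibrated values. The cost will force calibration, after which $N=1/z$ and $Q=q/z$ can be read from the state.

For $u\in[-1,1]$ and $\beta\in[-2,2]^{r-1}$, define

$$\begin{gathered}f=(u,\bar f),\qquad\gamma=(1-2x,\bar f),\qquad\bar f=\beta-3Y,\\ \sigma_1=1,\qquad\sigma_2=\dots=\sigma_r=\varsigma(Y)=c\,|Y-Y^*|^{18}.\end{gathered}\tag{9}$$

The positive rational number $c$ is chosen so small that, on $\bar G$ and for all $\lambda$,

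$$(r-1)\varsigma^2\le\tfrac18\min(|Y-Y^*|,|Y-Y^*|^2).\tag{10}$$

Finitely many tests divide the integer points $(n,N,Q)$ into classes of two kinds. On a *moving* class, the machine jumps at rate $N$ in one fixed direction $\pm e_j$. On a *waiting* class, it waits, and $\hat\ell,\hat a$ are fixed affine functions of $n$.

Take the tests which define class $i$, together with $N-|n|^4\ge0$, and replace each of their polynomials $g$ by

$$z^8g(y/z,1/z,q/z).$$

This is a polynomial in $Y$ which vanishes at $Y^*$. Let $\mathscr G_i$ consist of these polynomials and of the two polynomials $\lambda-q$ and $q+z-\lambda$.

For a moving class put $D_i=|f\mp e_j|^2$. For a waiting class, let $\tilde\ell=z\hat\ell(y/z)$ and $\tilde a=z\hat a(y/z)$, which are linear forms in $(z,y)$, and put

$$D_i=(\tilde\ell(u+1)-2\tilde a)^2+|\bar f-\tilde\ell((1-x)e'+xe'')|^2.$$

Here $e'$ and $e''$ are the directions of $b_0$ and $b_1$.

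An *elementary control* consists of a class $i$, values $u,\beta$, and numbers $\vartheta_g\in[0,\Theta]$ for $g\in\mathscr G_i$. The integer $\Theta$ bounds all of the $|g|$ on $\bar G$, for all $\lambda$. The cost rate of an elementary control is

$$k=z^{18}+D_i+\sum_{g\in\mathscr G_i}(g(Y)-\vartheta_g)^2.\tag{11}$$

Finally, a point of $\mathscr U$ consists of $r+2$ elementary controls for each class, together with a probability vector on all of them. Its $f,\gamma,k$ are the corresponding averages. Thus $\mathscr U$ is a polytope. The data are polynomials with rational coefficients in the state, the control and $\lambda$.

**Lemma 3.** *This problem satisfies the hypotheses of Section 2. The minimum of (2) is zero from every initial state. If $x(\cdot)$ has its law in $\mathscr S$, then $(x(\cdot),Y^*)$ is a solution of (1) with cost zero.*

*Proof.* Since $|\beta_j|\le2$, the vector $\gamma$ points strictly inward. The function $\varsigma$ vanishes only at $Y^*$. This gives (A1), and it shows that $\varsigma>0$ at every grid point, because $\lambda$ is irrational. So all interior grid points communicate under every control. Every boundary point leads to the interior, and (A2) follows.

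By Carathéodory's theorem, the range of $(f,k)$ is the convex hull of its elementary values. The range of $(\gamma,k)$ is an affine image of this set. Thus (A3) holds.

Use a waiting class with $\beta=3Y^*$, $\vartheta=0$ and any $u$. Then $0\le k\le K|Y-Y^*|^2$. By Itô's formula and (10),

$$E|Y_t-Y^*|^2\le e^{-5t}|Y_0-Y^*|^2.$$

Since $k\ge0$ under all controls, both remaining assertions follow. Q.E.D.

Call $N$ *good* for $\lambda$ if

$$|\lambda-j/N|\ge N^{-8}\quad\text{for all integers }j.\tag{12}$$

For $Y\in\mathscr W$, let $f^*(x,Y)$ be the drift whose first component is the output $u^*$, and whose other components reproduce the jump rates of the machine in (3). Thus $f^*=\pm e_j$ on a moving class, and $f^*=(u^*,h\hat\ell((1-x)e'+xe''))$ on a waiting class.

**Lemma 4.** *If $N$ is good for $\lambda$ and $N\ge K$, then at every grid point and for every control,*

$$k\ge h^{18}+h^{18}\big(I_{\mathscr W^c}(Y)+I_{\mathscr W}(Y)|f-f^*|^2\big).\tag{13}$$

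*Moreover, $\bar\gamma^h\le h^{18}+Kh^{24}$.*

*Proof.* The right side of (13) is convex in $f$, so it suffices to consider elementary controls.

Suppose first that $Y$ is not calibrated. If $\lambda-q$ or $q+z-\lambda$ is negative, then $k\ge h^{16}$ by (12). Otherwise $q<\lambda<q+z$. Then $z=h$ would force $q=Qh$, so $z\ge2h$ and $k\ge2^{18}h^{18}$.

Suppose next that $Y$ is calibrated. If one of the tests used for class $i$ fails, then the corresponding element of $\mathscr G_i$ is at most $-h^8$, and $k\ge h^{18}+h^{16}$. If none fails, then $Y\in\mathscr W$ and $i$ is the true class. In that case $D_i\ge h^2|f-f^*|^2$, since $\tilde\ell\ge h$ on a waiting class. As $f-f^*$ is bounded on $\mathscr W$, (13) follows.

For the upper bound we exhibit a control. On $\mathscr V$, choose the true class, $f=f^*$ and $\vartheta_g=g(Y)$. This is admissible, since $|f_j^*|\le1$ and $|Y_j|\le\frac13$ there, and it gives $k=h^{18}$.

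Let $Y^0=(Qh,h,hn^0)$. Off $\mathscr V$, take $\bar f_j=-\operatorname{sgn}(Y_j-Y^0_j)$, which is also admissible. We have $|Y^0-Y^*|\le3h$, so $|Y-Y^*|\le4|Y-Y^0|$ off $\mathscr V$. If $\mathscr L^h$ is the generator of the chain, then (3) and (10) give

$$\mathscr L^h|Y-Y^0|^2\le-|Y-Y^0|+(r-1)\varsigma^2\le-h/2\quad\text{off }\mathscr V.$$

This also holds on $\partial G$, where the term in $\varsigma$ is absent. Hence the mean time $H$ to enter $\mathscr V$ is at most $K/h$.

On $\mathscr W$ we have $|Y-Y^*|\le Kh^{3/4}$, so the jumps due to $\varsigma$ have total rate at most $Kh^{25}$. Only these jumps can leave $\mathscr V$. Thus $\mathscr L^hH\le Kh^{24}$ on $\mathscr V$, while $\mathscr L^hH=-1$ off $\mathscr V$. Integrating against the invariant measure shows that the complement of $\mathscr V$ has mass at most $Kh^{24}$. Since $k$ is bounded, the estimate for $\bar\gamma^h$ follows. Q.E.D.

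**8. Weak Convergence.** We next show that an optimal chain must follow the machine.

**Theorem 3.** *Fix a program. Let $N\to\infty$ along a sequence, with $\lambda$ allowed to vary and with each $N$ good for its $\lambda$. Let $(x^h,Y^h)$ be a stationary chain, under a pure Markov control whose cost is at most $\bar\gamma^h+h^{24}$. Then $Y^h-Y^*\to0$ in probability, uniformly on bounded intervals. If the same controller $C$ is selected for all of these $N$, then the law of $x^h$ converges weakly to $P_C$.*

*Proof.* Let $\mu^h$ be the invariant measure. By Lemma 4,

$$\mu^h(\mathscr W^c)+\int_{\mathscr W}|f-f^*|^2d\mu^h\le Kh^6.\tag{14}$$

In a stationary chain, the rate of exits from $\mathscr W$ equals the rate of entries. This is at most $Kh^{-2}\mu^h(\mathscr W^c)\le Kh^4$. So the chain stays in $\mathscr W$ during $[0,N]$ with probability at least $1-Kh^3$. The first assertion follows.

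Define the *ideal chain* $(x,n)$ by letting $n$ be the machine with input $x$, and letting $x$ have the rates (3) for the drift $u^*(n)$. On $\mathscr W$, the jump rates of the actual and ideal chains differ in total by at most

$$K|f-f^*|/h+Kh^{25}.$$

By (14) and Schwarz's inequality, the integral of this quantity over $\mathscr W$ with respect to $\mu^h$ is at most $Kh^2$. When the actual chain starts in $\mathscr W$, start the ideal chain at the same point, and couple their jumps maximally until they separate. The probability that they agree and stay in $\mathscr W$ throughout $[0,N]$ is at least $1-Kh$.

By Lemma 2, the ideal chain has reached $n^0$ or left $\mathscr W$ by time $N$, except with probability $Kh\log N$. After reaching $n^0$ it stays in $\mathscr V$. Stationarity of the actual chain now gives $\mu^h(\mathscr V^c)\le Kh\log N$.

For $n\in\mathscr V$, let $S(n)$ be the register $s$ in the first waiting state reached from $n$. This is well defined, since all moves other than ticks are determined by $n$. Put $S=1$ off $\mathscr V$.

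Start the ideal chain with the law $\mu^h$ conditioned on $\mathscr V$. Then $S(n)$ changes only at ticks. While the machine waits, $(x,S(n))$ has the drift and the memory intensities of $C$. By Lemma 2, the expected time in $[0,T]$ during which it does not wait is at most

$$(1+\ell T)KN^{-3/4}\log N,$$

which tends to zero. By the coupling, the law of $(x,S(n))$ on $[0,T]$ is within $o(1)$, in total variation, of that of the stationary process $(x^h,S(Y^h))$. Lemma 1 completes the proof. Q.E.D.

Fix a metric for weak convergence. Theorem 3 has the following uniform version, obtained by arguing along a sequence of supposed exceptions. For each $C$ and $\delta>0$ there is a number $N(C,\delta)$, independent of $\lambda$, with this property. If $N\ge N(C,\delta)$ is good for $\lambda$ and $C$ is selected, then for every optimal chain the law of $x^h$ is within $\delta$ of $P_C$, and $|Ex^h_0-E_{P_C}x_0|\le\delta$.

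**9. The Set of Limits.** It remains to choose the program. The *decimal program* has the nine registers

$$(s,p,\ell,R,a,j,\ell_1,R_1,a_1).$$

At each step it finds the largest $d\in\{1,\dots,9\}$ with $(10j+d)N\le10pQ$, and takes $d=0$ if there is none. It replaces $j$ by $10j+d$ and $p$ by $10p$. Starting from $v(s)$, the successive values of $d$ are therefore the decimal digits of $Q/N$. In the same step it acts on the *symbol* $d\bmod5$ as follows.

| Symbol | Action |
|---|---|
| 0 | None. |
| 1 | Raise $\ell_1$ by one. |
| 2 | Raise $R_1$ by one. |
| 3 | Raise $a_1$ by one if $R_1=s$. |
| 4 | Copy $(\ell_1,R_1,a_1)$ into $(\ell,R,a)$, and set $\ell_1=R_1=a_1=0$. |

Conditions (i) to (iii) of Section 6 hold. For a controller $C$, define the word

$$\omega(C)=1^\ell\;2\,3^{a(1)}\;2\,3^{a(2)}\cdots2\,3^{a(R)}\;4,$$

where exponents denote repetition. If this word is read with $\ell_1=R_1=a_1=0$ initially, then it places $C$ in the registers $(\ell,R,a)$. These registers remain unchanged until the next symbol 4.

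**Theorem 4.** *Consider the problem of Section 7 for the decimal program, so that $r=24$ and Lemma 3 holds for every irrational $\lambda\in(0,\frac1{10})$. In each of the following assertions, $N$ runs through all large integers, the optimal chains may be chosen arbitrarily, and $Y^h\to Y^*$.*

*(a) For every nonempty weakly compact set $\mathscr K\subset\mathscr S$, there is a $\lambda$ for which the set of limit points of the laws of $x^h$ is exactly $\mathscr K$. In particular, every $P\in\mathscr S$ is the limit of the entire sequence for some $\lambda$.*

*(b) For Lebesgue almost every $\lambda$, the set of limit points is exactly $\mathscr S$.*

*(c) For every positive sequence $\varepsilon_N\to0$, there is a $\lambda$ for which $x^h$ converges weakly to the stationary solution of (4) with $u=0$, whose mean is $\frac12$, while $Ex^h_0\ge\frac12+\varepsilon_N$ for all large $N$.*

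*Proof.* Let $\Lambda$ be the set of $\lambda\in(0,\frac1{10})$ for which all large $N$ are good. Its elements are irrational, and it has full measure by the Borel–Cantelli lemma.

For $\lambda\in\Lambda$ and large $N$, the first $t_N$ digits of $Q/N$ are those of $\lambda$. Otherwise a multiple of $10^{-t_N}$ would lie in $(Q/N,\lambda]$. Its distance from $\lambda$ would be less than $1/N\le10^{-8t_N}$, contrary to (12) for the denominator $10^{t_N}$.

Every sequence of symbols which starts with 0 comes from some $\lambda\in\Lambda$. To see this, take the first digit to be 0. For each later symbol $d$, choose the digit $d$ or $d+5$ by an independent fair coin. Since $\log_{10}2>0.3$, the resulting random number falls in any given interval of length $\delta$ with probability at most $K\delta^{0.3}$. Hence $N$ fails to be good with probability at most $KN\cdot N^{-2.4}$. These probabilities are summable, so $\lambda\in\Lambda$ almost surely.

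Now let $C_1,C_2,\dots$ be any controllers, and let $N_1,N_2,\dots$ be any thresholds. Write the words $\omega(C_1),\omega(C_2),\dots$ in order, each preceded by a nonempty block of zeros. Make the blocks so long that $\omega(C_i)$ ends at a position $T_i$ with $10^{8T_i}\ge N_i$. Choose $\lambda\in\Lambda$ with this sequence of symbols. For all large $i$, the controller $C_i$ is selected whenever

$$10^{8T_i}\le N<10^{8T_{i+1}},\tag{15}$$

and all of these $N$ are good and at least $N_i$.

For (a), take $P_i\in\mathscr K$ so that every tail of the sequence is dense in $\mathscr K$. By Theorem 2, choose $C_i$ with $P_{C_i}$ within $1/i$ of $P_i$. Let $N_i=N(C_i,1/i)$. Throughout the range (15), the law of $x^h$ is within $2/i$ of $P_i$. This proves (a).

For (c), let $C_i$ have $\ell=2i$, $R=1$ and $a(1)=i+1$. Its drift is the constant $1/i$. By (5) and Girsanov's theorem, $P_{C_i}$ converges to the stationary driftless law. Also by (5), its mean is $\frac12+\delta_i$ with $\delta_i>0$. Choose $N_i\ge N(C_i,\min(1/i,\delta_i/2))$ so large that $\varepsilon_N\le\delta_i/2$ for all $N\ge N_i$. Then $Ex_0^h\ge\frac12+\varepsilon_N$ throughout (15), which proves (c).

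For (b), note that for almost every $\lambda\in\Lambda$, each finite word occurs infinitely often among the symbols. If the word $4\,\omega(C)$ ends at a large position $t$, then $C$ is selected at $N=10^{8t}$. By Theorem 3, every $P_C$ is a limit point. The set of limit points is closed, so it contains $\mathscr S$ by Theorem 2.

Conversely, each limit of the optimal chains is a stationary solution of (1), as recalled in Section 2. By Theorem 3 it has $Y\equiv Y^*$. Its first coordinate therefore solves (4). Q.E.D.

The numbers $\lambda$ in (a) and (c) need not be computable. The last theorem uses only data which have a finite description. Recall that no algorithm decides whether a given two-counter machine halts when it is started with empty counters [16].

**Theorem 5.** *From each two-counter machine $\mathscr M$ one can effectively construct a problem in $R^{22}$ which satisfies the hypotheses of Section 2, has polynomial data with coefficients in $\mathbb Q(\sqrt2)$, and has the following properties. The entire sequence of optimal chains converges weakly to an optimal process. If $\mathscr M$ never halts, the limit is Markov and $Ex_0>\frac34$. If $\mathscr M$ halts, the limit is not Markov and $Ex_0=\frac12$.*

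*Consequently, no algorithm decides for these problems whether the limit is Markov, or computes the limiting mean to within $\frac18$.*

*Proof.* Use eight registers: $s,p,\ell,R,a$, the instruction number of $\mathscr M$, and its two counters. Each step multiplies $p$ by 10 and executes one instruction, unless $\mathscr M$ has halted. It also sets $\ell=1$ and $R=3$. It sets $a=0$ if $\mathscr M$ has halted and $s\ne1$, and $a=1$ otherwise. This is a program, and the construction of Section 7 is effective.

Take $\lambda=\sqrt2/20$. Since it is a quadratic irrational, it belongs to $\Lambda$. If $\mathscr M$ never halts, the selected controller has the constant drift 1 for all large $N$. The limit is then Markov, and (5) gives the mean $\frac34+\frac14e^{-2}$.

If $\mathscr M$ halts, then $C^*$ is selected for all large $N$. The limit is not Markov, by Theorem 1. Its mean is $\frac12$, by the symmetry $(x,\eta)\to(1-x,-\eta)$. In both cases, convergence and optimality follow from Theorem 3 and Lemma 3. Q.E.D.

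*Remarks.* The effect does not come from a special way of breaking ties in the discrete dynamic programming equation. Theorem 3 covers all controls which are optimal to within $h^{24}$. Nor can the effect be detected from the minimum costs. For $\lambda\in\Lambda$ they equal $h^{18}+O(h^{24})$, whether or not the processes converge.

Each example also has optimal Markov processes, such as those with a constant drift. The conjectures fail because the scheme need not select one of them. We make no assertion about uniformly nondegenerate problems, and we do not know the least dimension in which Theorem 4 can hold.
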